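# Prescribing where a spiking network is stable in the plane of membrane and synaptic timescales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information geometry represents a neural circuit by a manifold of stationary distributions, which is defined only where such distributions exist. For a linear network, the admissible membrane and synaptic timescales fill a wedge. Crosser and Brinkman expected nonlinear Hawkes networks with an asymptotically linear firing rate to behave similarly. We show that, in their model class, the stable region can separate any two disjoint compact sets of timescale pairs. There is a finite network, with weights of unrestricted sign, that converges to a stationary distribution on the first set and has none on the second. Under Dale's law, with some weights exactly balanced, we can also make the unstable values of the timescale ratio equal any union of $k$ bounded intervals, up to endpoints. This takes $6k$ populations of arbitrary sizes, and their linear counterpart is stable at all timescales. In both constructions, sufficiently negative reversal potentials give a Gaussian approximation that is stable throughout any prescribed compact window.

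## I. Introduction

A neural circuit can produce far more activity patterns than can be listed, so its behavior is usually summarized by stationary statistics. Information geometry organizes these statistics into a model manifold, whose shape records how behavior responds to changes in parameters [1,2]. Before studying that shape, one must know which parameters give a stationary distribution at all.

Crosser and Brinkman [1] built such manifolds for spiking networks by varying the membrane and synaptic timescales $\tau_m$ and $\tau_s$. Their linear comparison model is stable when $\tau_s/\tau_m$ exceeds a threshold, which defines a wedge in the inverse-timescale plane. Because their firing rate is nearly linear at high potentials, they expected similar behavior from the spiking model. They therefore sampled inside the wedge and checked that a Gaussian approximation was stable at each point.

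The standard sufficient conditions for Hawkes networks also define wedges. They bound the spectral radius of the absolute weights [3] or of their positive parts [4,5]. Stabilization by inhibition has been established for two populations [6] and for discrete-time models with short memory [7]. Baeumer and Kresin recently showed that stationarity of signed Hawkes processes is undecidable [8]. Our question is a different one: what shape can the stable region of one fixed network have? The closest precedents we know are in queueing theory. There, stability regions can be non-monotone [9], and a network can be stable although its fluid model is not [10].

In this work we show that the wedge is valid for the network of Ref. [1], but that no statement about its shape extends to the whole model class. Stability and instability can be prescribed on any two disjoint compact sets of timescales, if weights of either sign are allowed. For suitably balanced excitatory–inhibitory networks, they can be prescribed on sectors with exact boundaries.

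The paper is organized as follows. Section II defines the models and two circuits. Section III collects the large-activity estimates we need. Section IV states the results, and Sec. V discusses them. The remaining proofs are in the appendices.

## II. Models

### A. Nonlinear Hawkes process

We consider $d$ populations of sizes $N_i\ge1$. The spike count $n_i$ of population $i$ has rate $N_i\phi(V_i)$, where

$$
dV_i=\Big[-\frac{V_i-\varepsilon_i}{\tau_m}+I_i+\frac{\mu_{\rm ext}}{\tau_s}\Big]dt+\frac1{\tau_s}\sum_jW_{ij}\frac{dn_j}{N_j},\qquad \phi(x)=\frac{x+\sqrt{x^2+1/2}}2. \tag{1}
$$

Here $W_{ij}=w_{ij}-J\delta_{ij}$. The self-inhibition $J>0$ and the drive $\mu_{\rm ext}$ are arbitrary but fixed. This is the population model in Appendix B of Ref. [1], and it is their single-neuron model when every $N_i=1$. Dale's law means that each column of $w$ has one sign. We use

$$0<\phi'<1,\qquad 0<\phi(x)-x_+<\tfrac12,\qquad \phi(x)\le\frac1{8|x|}\quad(x<0).$$

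We measure time in units of $\tau_s$ and set

$$z=\tau_s/\tau_m,\qquad h_i=1/(\tau_sN_i),\qquad v_i=\varepsilon_i+\tau_mI_i+\mu_{\rm ext}/z .$$

Then $V=v+Wy$, where the synaptic trace $y_i\ge0$ decays at rate $z$ and jumps by $h_i$ at rate $\phi(V_i)/h_i$. Thus

$$dy=[-zy+\phi(v+Wy)]\,dt+dM,$$

where $M$ is a martingale with $d\langle M_i\rangle=h_i\phi(V_i)dt$. We write $|y|$ for the $\ell^1$ norm and often use

$$y_i(t)\ge e^{-z(t-s)}y_i(s)\qquad(t\ge s). \tag{2}$$

Each population is driven by thinning its own Poisson measure. To *mute* some populations is to delete their spikes. The true and muted networks agree until the first deleted spike. Given the muted network, that spike has hazard rate $\sum\phi(V_i)/h_i$, summed over the muted populations.

### B. Stationary distributions

The distance from $V(t)$ to the cone $v+W\mathbb R_+^d$ tends to zero, so every stationary distribution of Eq. (1) lies on this cone. We call the network **stable** if the law of $y(t)$ converges in total variation to one stationary distribution from every initial state. We call it **unstable** if $V$ has no stationary distribution.

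Reference [1] uses two simpler models. The linear non-spiking model is stable when $z>\max\operatorname{Re}\operatorname{spec}W$. The Gaussian approximation expands around a fixed point $y^*=\phi(V^*)/z$, where $V^*=v+Wy^*$. Its drift matrix is $z-W\operatorname{diag}\phi'(V^*)$, and its noise matrix is $W\operatorname{diag}(h_i\phi(V_i^*))W^T$.

### C. Network architectures

Table I defines two circuits. A capital letter denotes both a population and its trace. In both circuits $\lambda=12u+2$.

**Table I.** The synaptic input $(Wy)_i$ to each population.

| Population | Relay circuit | Sector circuit |
|---|---|---|
| $A$ | $uA-S-G-g$ | $uA-G$ |
| $P$ | $aP+m(G-A)$ | absent |
| $B$ | absent | $(u+J)A-JB-G$ |
| $H$ | absent | $A-B-JH$ |
| $S$ | $\lambda S-A-G$ | $\sigma S-G$ |
| $F$ | $\lambda F-P-G$ | $\lambda F+(\lambda-\sigma)S-H-G$ |
| $G$ | $\omega(S+F-A-P)-JG$ | $p(S+F)+qS-rB-KG$ |

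In the relay circuit, $g$ is the output trace of an autonomous feedforward network with traces $y^{\rm up}$ and diagonal weights $-J$. We require $u\ge1$, $0<2a<u$ and $\omega\ge2\lambda(1+\lambda+J)$. The weight $m\in(0,1]$ is small in terms of these constants.

In the sector circuit, we are given $0\le\ell<u$ and put $\sigma=(\ell+u)/2$, $K=4\beta+\lambda+u+\sigma$, and

$$
2p=\frac{(\lambda+\beta)^4}{(\lambda-u)(\lambda-\sigma)},\quad q=\frac{(\sigma+\beta)^4}{(\lambda-\sigma)(u-\sigma)},\quad r=\frac{(u+\beta)^4}{(\lambda-u)(u-\sigma)}. \tag{3}
$$

As $\beta\to\infty$, the weights $p,q,r$ are of order $\beta^4$ and $(2p+q)/r\to1$. We can therefore fix $\beta>0$ with $K\ge J$, $p+q\le r$ and $p\ge2\lambda(1+\lambda+K)$. Dale's law holds, with $A,S,F$ excitatory and $B,H,G$ inhibitory.

## III. Fluid limit

At large activity, $y(t)$ follows $e^{-zt}X(t;y(0))$, where

$$\dot X=[WX]_+,\qquad X(0;x)=x\ge0 .$$

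Deducing stability from such a limit is a standard method [11]. We need a version that holds over logarithmically long times.

Let $|y(0)|=R$ and $L=\log R$. Let $\zeta$ be the first integer time with $|y|\le R^{1/2}$, and put $\zeta_\Lambda=\min(\zeta,\lceil\Lambda L\rceil)$. By Eq. (2), $|y|\ge e^{-z}R^{1/2}$ on $[0,\zeta_\Lambda]$. "With high probability" means with probability tending to one as $R\to\infty$, uniformly in the initial state, for a fixed network and fixed timescales. The positive constants $c,C$ do not depend on $R$.

**Lemma 1.** *Fix $\Lambda>0$ and $0<\delta\le1/8$. With high probability, the following hold at times in $[0,\zeta_\Lambda]$.*

*(a) For fixed $T$ and $0\le t\le T$, $\;|y(s+t)-e^{-zt}X(t;y(s))|\le C_T|y(s)|^{1/2+\delta}$.*

*(b) Suppose the fluid solutions from all states visited during $[s,s']$ satisfy $|X(t)|\le Ce^{\alpha t}|X(0)|$. Then, for fixed $\eta>0$, $\;|y(s')|\le C_\eta e^{(\alpha-z+\eta)(s'-s)}|y(s)|$.*

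*(c) For any bounded function $\kappa\ge3z/4$, $\;\big|\int_s^t e^{-\int_{s'}^t\kappa}\,dM(s')\big|\le C|y(t)|^{1/2+\delta}$.*

*(d) No population fires while its potential is below $-R^{1/8}$.*

*The same is true if a population is muted at times when its synaptic input is nonpositive.*

**Lemma 2.** *Suppose that $|X(t;x)|\le Ce^{\alpha t}|x|$ for all $x,t$, with $\alpha\ge0$, and that for some $\Lambda$*

$$\limsup_{R\to\infty}\ \sup_{|y(0)|=R}\mathbb P(\zeta>\lceil\Lambda L\rceil)\le\frac1{4(1+\alpha\Lambda)}.$$

*Then the network is stable. In particular, the growth bound implies stability whenever $z>\alpha$.*

**Lemma 3.** *Let $Y$ be the trace of a single population with potential $c(t)+\rho Y$, where $c(t)$ is deterministic and $\gamma=\rho-z>0$.*

*(a) If $c(t)$ is bounded, then almost surely $e^{-\gamma t}(1+Y(t))$ stays between two positive random constants. Moreover, $\mathbb E\int_0^\infty(1+Y)^{-1/2}dt\le C$.*

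*(b) For each $c_0$ there is $T$ such that, when $c(t)=c_0-(t-T)_+^2$, we have $Y(t)\ge e^{\gamma(t-T)}$ for all $t\ge T$ with probability at least $9/10$.*

*The constants $C,T$ are uniform on compact parameter sets.*

We use Lemma 3 by comparison. While a population has potential at least $c(t)+\rho y_i$, its trace dominates a copy of $Y$ started from zero and driven by the same Poisson measure.

### Example: the three-population network

The weights in Table I of Ref. [1] satisfy $285/300=902.5/950$. Hence, at every excitation–inhibition ratio, $w=\mathbf c\mathbf b^T$ with $\mathbf c=(0.95,0.95,1)^T$. The eigenvalues of $W$ are $-J$ and $\alpha_0=\mathbf b\cdot\mathbf c-J$.

The variables $\xi_i=X_i/c_i$ obey $\dot\xi_i=[\mathbf b\cdot X-J\xi_i]_+$, so $|\xi_i-\xi_j|$ never increases. It follows that $\dot\xi_1=[\alpha_0\xi_1+O(|x|)]_+$, and Lemma 2 applies with any $\alpha>\max(0,\alpha_0)$. This population model is therefore stable throughout the wedge sampled in Ref. [1].

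## IV. Results

### A. The stable region can separate any two disjoint compact sets

**Theorem 1.** *Let $\Theta_+$ and $\Theta_-$ be disjoint compact sets of pairs $(\tau_m,\tau_s)\in(0,\infty)^2$. There is a finite network of the form (1) that is stable at every point of $\Theta_+$ and unstable at every point of $\Theta_-$. Its weights have unrestricted signs, its sizes and reversal potentials depend on the population, and one population receives an injected current.*

In particular, stability can be lost and regained any finite number of times along one ray, where the ratio $\tau_s/\tau_m$ is constant.

The proof, in Appendix C, uses the relay circuit. Population $A$ grows until the faster population $F$ catches up and activates $G$. This silences both and charges the slowly decaying trace $P$. After $G$ has decayed, $P$ still holds $F$ back, and $A$ and $S$ compete to restart.

That competition takes place at ordinary firing rates, so the upstream network can bias it according to the timescales. If $S$ wins, activity keeps falling. If $A$ wins, its head start over $F$ makes the next peak exceed the fourth power of the last. On $\Theta_-$ this happens often enough to make the mean return time infinite.

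### B. Excitatory–inhibitory networks can be unstable on prescribed sectors

**Theorem 2.** *Let $0\le\ell_j<u_j<\infty$ for $j=1,\dots,k$. There are weights on $6k$ populations, obeying Dale's law, with the following properties for all $N_i$, $\varepsilon_i$ and $I_i$.*

*(a) If $\tau_s/\tau_m\in\bigcup_j(\ell_j,u_j)$, the network is unstable. From any initial traces, some membrane potential tends to $+\infty$ with positive probability.*

*(b) If $\tau_s/\tau_m\notin\bigcup_j[\ell_j,u_j]$, the network is stable.*

*(c) All eigenvalues of $W$ are negative, so the linear model is stable at all timescales.*

Thus a faster membrane leak can destabilize a network of six populations.

The proof, in Appendix D, uses the sector circuit. While $A$ grows like $e^{(u-z)t}$, its excitation of $H$ is cancelled by $B$ up to fluctuations. As in a balanced network [12], these fluctuations drive $H$, which grows roughly like $e^{(u-z)t/2}$. Population $F$ can catch and stop $A$ if its excitation from $S$ outgrows its inhibition from $H$. This requires $\sigma-z>(u-z)/2$, which is the condition $z<\ell$.

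### C. Gaussian process approximations miss the instabilities

**Proposition 3.** *Let $\Theta$ be a compact set of timescale pairs. The network in Theorem 1 can be chosen to have a mean-field fixed point, analytic on $\Theta$, whose Gaussian approximation is stable and has nonsingular covariance. The network in Theorem 2 has this property whenever all $\varepsilon_i$ are sufficiently negative.*

*Proof.* Suppose that the populations in Table I have $v_i\le-Q_0$ on $\Theta$. For large $Q_0$, both $\phi(V_i)$ and $\phi'(V_i)$ are uniformly small when their traces lie in the unit cube. The map $y\mapsto\phi(V)/z$ is then a contraction of the cube, and the drift matrix is close to $z$ times the identity.

The upstream network has a unique fixed point and a triangular drift matrix with positive diagonal. It only lowers $V_A$, so $Q_0$ does not depend on it. The implicit function theorem gives analyticity. Finally, $W$ is invertible (Appendices C.2 and D.1), so the noise matrix and the stationary covariance are positive definite. ∎

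## V. Discussion

We asked how far the wedge of Ref. [1] extends beyond the network for which it was used. It holds for that network because the connectivity has rank one. In general, Theorem 1 shows that the stable region need not be connected, monotone in either timescale, or a union of rays.

This limits what a Gaussian model manifold can establish. By Proposition 3, the embedding coordinates of Refs. [1,2] can vary analytically across a window, while the spiking network has no stationary distribution on a chosen part of it. Theorem 2 shows that this can happen under Dale's law, even when the linear stability test is also passed everywhere.

### Limitations

Theorem 1 says nothing outside $\Theta_+\cup\Theta_-$, and it asserts neither Dale's law nor linear stability. Theorem 2 uses an exact balance of the inputs to $H$ and leaves the boundary rays undecided. Both results concern infinite time and rely on the unbounded firing rate of Eq. (1). An unstable network may stay near its mean-field state for a very long time, as fitted spiking models are known to do [13].

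### Future directions

It would be useful to know whether Theorem 1 holds under Dale's law, and whether one finite network can have infinitely many unstable sectors. We also do not know how few populations allow a faster leak to destroy stability.

## Appendix A: Large-activity estimates

*Proof of Lemma 1.* Rates grow at most linearly, so $\mathbb E|y(t)|\le(1+|y(0)|)e^{Ct}$. By Doob's inequality, given the past at an integer $j<\zeta$, the bound

$$\sup_{j\le t\le j+1}|M(t)-M(j)|\le|y(j)|^{1/2+\delta} \tag{A1}$$

fails with probability at most $CR^{-\delta}$. There are $O(L)$ such windows. The expected number of spikes violating (d) is $O(LR^{-1/8})$. So (A1) and (d) hold with high probability, and the rest of the argument is pathwise.

The drift of $y$ differs from $-zy+[Wy]_+$ by $O(1)$, also under the permitted muting. Gronwall's inequality bounds the error in (a) by $C_T(1+\sup_{t\le T}|M(s+t)-M(s)|)$. On unit windows this gives $|y(j+1)|\le C|y(j)|$. Together with Eqs. (2) and (A1), it proves (a).

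For (b), choose $T$ with $2C\le e^{\eta T}$ and iterate (a). For (c), integrate by parts on each window. Window $j$ contributes at most

$$Ce^{-3z(t-j)/4}|y(j)|^{1/2+\delta}\le Ce^{-z(t-j)/8}|y(t)|^{1/2+\delta},$$

and these bounds are summable. ∎

*Proof of Lemma 2.* Put $\mathcal L(y)=\log(e+|y|)$. On the event of Lemma 1, part (b) gives $\mathcal L(y(\zeta_\Lambda))\le(1+\alpha\Lambda)L+O(1)$. By Eq. (2), $\mathbb E|y(\zeta_\Lambda)|\le R^C$, so the complement of that event contributes $o(L)$ to the expectation. Hence

$$\mathbb E\,\mathcal L(y(\zeta_\Lambda))\le(\tfrac12+\tfrac14+o(1))L\le\tfrac45\mathcal L(y(0))$$

outside some ball. Iterating, the chain observed at integer times reaches that ball in expected time at most $5(\Lambda+1)\mathcal L(y(0))$. Its mean return time is therefore bounded on the ball.

Now start in any ball and take a large integer $T$. Consider the paths on which each population fires exactly once before $T$, at a time $s_i\in[T-1,T]$. The density of $(s_i)$ is bounded below, and $y_i(T)=e^{-zT}y_i(0)+h_ie^{-z(T-s_i)}$. So the law of $y(T)$ dominates a multiple of Lebesgue measure on $\prod_i[h_i(1+e^{-z})/2,h_i]$, uniformly over the ball. Thus the chain is irreducible and aperiodic, and balls are small sets.

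Such a chain converges in total variation to a unique invariant law if a small set is reached almost surely from every state and has bounded mean return time [14, Ch. 13]. Uniqueness makes this law invariant in continuous time, and convergence extends by contraction of total variation. If $z>\alpha$, the hypothesis follows from Lemma 1(b). ∎

*Proof of Lemma 3.* The drift of $Y$ is $\gamma Y+O(1+|c(t)|)$. Start at a time $t_0$ with $Y(t_0)=y_0\ge1$ and $|c(t_0+s)|\le C+s^2$. Until $e^{-\gamma s}Y(t_0+s)$ leaves $[y_0/2,2y_0]$, it equals $y_0+O(1)$ plus a martingale with second moment $O(y_0)$. By Doob's inequality, there is a level $Y_0\ge2$ above which the probability of ever leaving is at most $1/20$.

While $c(t)$ is bounded, the firing rate is bounded below, so the waiting time to reach $Y_0$ has bounded mean. In (a), the number of attempts until one succeeds is dominated by a geometric variable. Each attempt contributes a bounded mean to the integral. In (b), choose $T$ so that $Y_0$ is reached by time $T$ with probability at least $19/20$. ∎

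## Appendix B: Fluid dynamics of the two circuits

Write $E=S+F$. In the sector circuit, put $D=A-B$ and $\nu(x)=|D|+H$. In the relay circuit, put $\nu(x)=|x^{\rm up}|$ and use the abbreviations $B=A+P$, $p=r=\omega$ and $K=J$. In both circuits, fluid solutions satisfy

$$\dot A\le[uA-G]_+,\qquad \dot E\le[\lambda E-G]_+,$$

$$pE-rB-KG\le(WX)_G\le rE-rB-KG.$$

Define the cone $\mathcal T=\{x:2rE\ge rB+KG\}$.

**Lemma 4.** *(a) We have $|X(t)|\le Ce^{ut}|x|$. If initially $G\ge uA$, then $|X(t)|\le C|x|$ in the sector circuit and $|X(t)|\le Ce^{2at}|x|$ in the relay circuit.*

*(b) There are $c>0$ and $T_0$, the latter independent of the upstream network, with the following property. If $\nu(x)\le c|x|$, then $G(T_0)-2uA(T_0)\ge c|x|$ for $x\in\mathcal T$, and $(Wx)_G\le-c|x|$ for $x\notin\mathcal T$.*

*Proof.* (a) Let $\Psi=E+[\lambda E-G]_+$. Where $\lambda E\le G$, we have $\dot\Psi=0$ almost everywhere. Where $\lambda E>G$ and $E\ge2rB/p$,

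$$\dot\Psi\le\lambda(1+\lambda)E-(p/2-K\lambda)E\le0 .$$

Where $E<2rB/p$, we have $\Psi\le2(1+\lambda)rB/p$. Also, $G$ increases only while $KG<rE$. Since $B$ and $E$ are nondecreasing, it follows that

$$E+G\le C_0(|x|+B),$$

where $C_0$ depends only on $\lambda,p,r,K$. Moreover, $A(t)\le e^{ut}A(0)$, and $A$ is constant once $G\ge uA$.

In the sector circuit, $\dot D=[uA-G]_+-[uA-G+JD]_+$, so $|D|$ does not increase. Thus $B\le A+|x|$ and $H\le C|x|$.

In the relay circuit we require $mC_0\le a$, which gives $\dot P\le2aP+a(|x|+A)$. The upstream coordinates are $O(|x|)$, layer by layer, because of their self-inhibition. This proves (a).

(b) First take a nonzero $x\in\mathcal T$ in the invariant set $\{\nu=0\}$. Then $E(0)>0$ and $E(0)\ge B(0)/2$. Along the solution,

$$A\le B,\qquad \dot B\le uB+G,\qquad \dot E\ge\lambda E-B-2G.$$

Suppose that $G\le2uB$ throughout $[0,T_0]$. Then $\dot B\le3uB$, and $\dot E\ge4uE$ while $E\ge B/2$. Hence $B\le2e^{-ut}E$ and $G\le4ue^{-ut}E$.

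For large $T_0$, this gives $\dot G\ge pE/2$ on $[T_0-1,T_0]$. So $G(T_0)\ge pe^{-\lambda}E(T_0)/2$, which contradicts the previous bound.

Therefore $G>2uB\ge2uA$ at some time. After that time $A$ is constant, so $G(T_0)>2uA(T_0)$. Compactness, continuity and homogeneity give a uniform margin, which persists for small $\nu(x)/|x|$.

Outside $\mathcal T$, we have $(Wx)_G\le-(rB+KG)/2$ and $|x|\le C(B+G+\nu)$. This gives the second claim. ∎

Lemmas 1 and 4 have two consequences at times in $[0,\zeta_\Lambda]$ when $\nu(y)=o(|y|)$:

- **(B1)** $G$ does not fire while $y\notin\mathcal T$.
- **(B2)** If $y(s)\in\mathcal T$ and $s+T_0\le\zeta_\Lambda$, then $G-2uA\ge c|y|$ at time $s+T_0$.

## Appendix C: Proof of Theorem 1

### 1. The upstream network

**Lemma 5.** *For each $\delta_0>0$ there is an upstream network such that, with $\Delta(t)=Ce^{-zt/2}(1+|y^{\rm up}(0)|)$, we have $\mathbb E|y^{\rm up}(t)|\le C+\Delta(t)$ on $\Theta_+\cup\Theta_-$, and*

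$$\mathbb E(1+g(t))^{-1/2}\le\delta_0+\Delta(t)\ \text{ on }\Theta_+,\qquad \mathbb E\,g(t)\le\delta_0+\Delta(t)\ \text{ on }\Theta_-.$$

*Proof.* For a constant input $x$, the equation $zy=\phi(x-Jy)$ has one solution. It equals $x_+/(z+J)+O(1)$ and tends to zero as $x\to-\infty$.

The vector $\xi=(1,\tau_m)/(z+J)$ depends continuously and injectively on the timescales. Finite sums $f(\xi)=\sum_jc_j[a_j+b_j\cdot\xi]_+$ are dense in the continuous functions on any compact subset of $\mathbb R^2$ [15]. Choose one that is positive on $\Theta_+$ and negative on $\Theta_-$.

Take a large $\kappa$. The first layer has one population with $\varepsilon=\kappa$ and one with $I=\kappa$, so its mean-field traces are $\kappa\xi+O(1)$. Population $j$ of the second layer has $\varepsilon=\kappa a_j$ and input weights $b_j$. The output has input weights $c_j$, and hence input $\kappa f(\xi)/(z+J)+O(1)$. As $\kappa\to\infty$, its mean-field trace tends uniformly to infinity on $\Theta_+$ and to zero on $\Theta_-$.

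Fix a large $\kappa$. Let $\mathbf e$ be the deviation from the mean-field traces, ordered by layer, and let $h\le1$ bound the jump sizes. Since $0<\phi'<1$, Itô's formula gives

$$\frac d{dt}\mathbb E\,\mathbf e_i^2\le-\frac{3z}2\mathbb E\,\mathbf e_i^2+C\sum_{j<i}\mathbb E\,\mathbf e_j^2+Ch.$$

By induction, $\mathbb E|\mathbf e(t)|^2\le C(e^{-zt}|\mathbf e(0)|^2+h)$, with $C$ independent of the sizes. Large populations make $h$ as small as required. ∎

### 2. Choice of parameters

Let $\Theta\supset\Theta_+\cup\Theta_-$ be compact, with $z\in[z_-,z_+]$ on $\Theta$. Set

$$a=z_-/10,\qquad u=1+z_++80z_+^2/a,\qquad \gamma=u-z.$$

Let $x_0$ have $A=1$, $F=1/2$ and all other coordinates zero. We claim that, for large $\omega$ and then small $m$, its fluid solution satisfies

$$G>2\lambda E+2uA,\qquad P>2E \tag{C1}$$

at some time $T_1$.

Only $A$ and $F$ grow until they become equal, and we normalize their common value to one. The coordinate $S$ remains zero throughout. Take $m=0$, rescale the subsequent time by $\sqrt\omega$, and put $\chi=\sqrt\omega(F-A)$. As $\omega\to\infty$, the solution converges on bounded intervals to that of

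$$A=F=1,\qquad \chi'=[\lambda-G]_+-[u-G]_+,\qquad G'=\chi_+,$$

started from $\chi=G=0$. Here $\chi$ is nondecreasing and immediately positive, so $G\to\infty$.

The first inequality in (C1) therefore holds at some time for large $\omega$, and by continuity also for small $m>0$. From then on $A$ and $E$ are constant and $\dot P\ge mG/2$. This proves the claim. Fix $C_1>2$ with $C_1^{-1}<P/G<C_1$ at time $T_1$.

At $m=0$, a null vector of the five-population weight matrix must have $P=0$ and

$$(A,S,F)=G\Big(\frac{\lambda+1}{u\lambda-1},\frac{u+1}{u\lambda-1},\frac1\lambda\Big).$$

The last row is then a negative multiple of $G$, so the vector vanishes. Hence $W$ is invertible for small $m$.

Give these five populations any fixed sizes, and make the remaining choices in this order.

1. Choose $\varepsilon_A,\varepsilon_P,\varepsilon_F,\varepsilon_G$ so that their offsets $v_i$ are at most $-\max(1,Q_0)$ on $\Theta$.
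2. Take $T$ from Lemma 3(b) for population $A$, with $c_0=\min_\Theta v_A-3$.
3. Choose $\varepsilon_S$ so negative that $v_S\le-Q_0$ and, on $\Theta$,
$$h_S^{-1}\int_{\mathbb R}\phi\big(v_S-\tfrac12e^{-zt}-e^{\gamma(t-T)}1_{t\ge T}\big)\,dt\le\tfrac1{10}. \tag{C2}$$
This is possible by dominated convergence.
4. Choose $\delta_0$ small, as required below, and apply Lemma 5.

### 3. Stability on $\Theta_+$

Put $t_1=2L/z$. Lemma 5, Eq. (2) and Markov's inequality give $|y^{\rm up}|\le R^{1/32}$ on $[t_1,\lceil\Lambda L\rceil]$ with high probability. We work on this event and that of Lemma 1, with $\delta=1/8$. Then $|y(t)|\le CRe^{ut}$, and (B1)–(B2) apply after $t_1$. The times $t_2,t_3,t_4$ below are deterministic multiples of $L$, with coefficients depending only on $u$ and $z_-$.

*The cone $\mathcal T$ is reached.* Suppose that $\zeta>t_4$ and that $y$ avoids $\mathcal T$ on $[t_1,t_4]$. By (B1), $G\le1$ from some time $t_2$ on. Then $\phi(V_P)\le C+aP$, and Lemma 1(c) gives

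$$P(t)\le e^{-(z-a)(t-t_2)}P(t_2)+C|y(t)|^{5/8}.$$

After a further time $O(L)$ we have $P=o(|y|)$, and therefore $A\ge c|y|$. By Lemma 1(d), $P$ stops firing, so $P\le1$ from some time $t_3$ on.

Now $V_F\ge v_F-2+\lambda F$. By Lemma 3(a), with high probability $F(t)\ge e^{2u(t-t_3)}$ for $t_3+L\le t\le t_4$. For a suitable $t_4$, this contradicts the bound on $|y|$.

*Activity decays if $A$ is muted.* Let $t_*$ be $T_0$ plus the first time after $t_1$ at which $y\in\mathcal T$. If $G\ge2uA$ at $t_*$, mute $A$ from then on. By Eq. (2), this inequality persists, so Lemma 1 applies to the modified process.

With high probability, either $\zeta\le t_4+T_0$, or $t_*\le t_4+T_0$ and (B2) ensures that muting occurs. In the second case, Lemmas 4(a) and 1(b) show that $|y|$ then decays at rate at least $z-3a$. Thus the modified process has $\zeta\le\lceil\Lambda L\rceil$ with high probability, for some $\Lambda$ depending only on $u$ and $z_-$.

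*Muting rarely deletes a spike.* In the modified process, $V_A\le-1-g-S-G/2$. The total hazard of $A$ is therefore at most

$$\frac1{4h_A}\int_{t_*}^{\zeta_\Lambda}(1+g)^{-1/2}(1+S+G)^{-1/2}dt. \tag{C3}$$

Divide $[t_*,\lceil\Lambda L\rceil]$ into blocks of length $L/(8z)$. There are at most $8z\Lambda+2$ of them. By (B2) and Eq. (2), $G>R^{1/4}$ in the first block.

In a later block, let $s_0$ be the first time with $G\le R^{1/4}$, if there is one. Put $s_1=s_0+z^{-1}\log_+G(s_0)$, and let $s_2\ge s_0$ be the next time with $y\in\mathcal T$. Within the block, and before $\zeta_\Lambda$, the following hold.

- For $s_0\le t<\min(s_1,s_2)$, (B1) gives $G=e^{z(s_1-t)}$.
- For $s_1\le t<s_2$, we have $A,G\le1$. So $S$ dominates the process $Y$ of Lemma 3 with potential $v_S-2+\lambda Y$, started at $s_1$.
- For $t\ge s_2+T_0$, (B2) and Eq. (2) give $G>R^{1/4}$.

Hence $(1+S+G)^{-1/2}\le R^{-1/8}+b(t)$, where on the part of each block after $s_0$

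$$b(t)=e^{-z(s_1-t)/2}1_{t<s_1}+(1+Y(t))^{-1/2}1_{t\ge s_1}+1_{s_2\le t\le s_2+T_0},$$

and $b=0$ elsewhere. By Lemma 3(a), the conditional mean of $\int b\,dt$, given the past at $t_*$, is bounded. The bound is uniform on $\Theta_+$ and independent of the upstream network.

Given that past, $b$ and $g$ are independent, because $g$ acts only on the muted population. Where $b\ne0$, Lemma 5 bounds the conditional mean of $(1+g)^{-1/2}$ by $\delta_0+O(R^{-1/32})$.

By (C3), the probability of deleting a spike before $\zeta_\Lambda$ is thus at most $C'\delta_0+o(1)$, with $C'$ independent of $\delta_0$. Choose $\delta_0$ with $C'\delta_0\le1/[4(1+u\Lambda)]$. Lemma 2 gives stability.

### 4. Instability on $\Theta_-$

Let $\mathcal O$ be the set of states satisfying

$$G\ge2\lambda E+2uA,\qquad P\ge2E,\qquad C_1^{-1}\le P/G\le C_1,\qquad |y^{\rm up}|\le G^{1/4}.$$

Start in $\mathcal O$, and now write $R=G(0)$ and $L=\log R$.

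**Claim.** *For large $R$, with probability at least $1/2$, we have $|y|\ge cR^{a/(4z)}$ either forever or until a stopping time later than $L/z$ at which $y\in\mathcal O$ and $G\ge R^4$.*

To prove this, mute $S$ and $G$, so that $G(t)=Re^{-zt}$. Put $t_0=L/z$ and $t_F=t_0+aL/(4z^2)$.

*The trace $P$ stays large until $t_F$.* With high probability $A$ does not fire before $t_0/2$, since its potential until its first spike is at most $-G/2$. During that time $\phi(V_P)\ge aP-C$.

At all times $\phi(V_P)\le C+aP+R$, so $\mathbb EP(t)\le CR$. The martingale term in the variation-of-constants formula for $P$ therefore has variance $O(R)$. With high probability, $P(t_0/2)\ge cR^{1/2+a/(2z)}$. By Eq. (2), $P\ge cR^{a/(4z)}$ on $[0,t_F]$.

Until $F$ fires, we have $V_F\le-P$ and $V_G\le-\omega P/2$. So with high probability $F$ does not fire before $t_F$, and the hazard of $G$ up to $t_F$ is $o(1)$.

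*Population $A$ restarts.* For $t\ge t_0$, Lemma 5 gives $\mathbb Eg(t)\le\delta_0+o(1)$. Apply Eq. (2) and Markov's inequality on unit windows. If $\delta_0$ is small in terms of $T$ and $z_+$, then with probability at least $9/10$,

$$g(t_0+t)\le1+(t-T)_+^2\quad\text{for all }t\ge0.$$

Also $S+G\le2$ after $t_0$. By Lemma 3(b), with probability at least $8/10$,

$$A(t)\ge e^{\gamma(t-t_0-T)}\quad\text{for all }t\ge t_0+T.$$

On this event the total hazard of $S$ is at most $1/10$, by (C2) and $V_S\le v_S-A-G/2$. Our choice of $u$ also gives $A(t)\ge cR^{20}e^{\gamma(t-t_F)}$ for $t\ge t_F$.

*The cycle closes.* Markov's inequality gives $P+|y^{\rm up}|\le R^2(1+t)^2$ for all $t$, with high probability. After $t_F$ this is at most $A^{1/8}$.

Let $s$ be the first time after $t_F$ with $F\ge A/2$. Between $t_F$ and $s$ we have $V_G\le\omega(1-A/2)$, so the hazard of $G$ is again $o(1)$. Thus, with probability at least $7/10-o(1)$, all these bounds hold for the true network up to $s$.

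If $s=\infty$, the first alternative in the claim holds. Otherwise $y(s)/A(s)=x_0+o(1)$. Apply the strong Markov property at $s$, together with Lemma 1(a), Lemma 5 and (C1). With high probability $y(s+T_1)\in\mathcal O$, and $G\ge cA(s)\ge R^4$. This proves the claim.

Suppose there were a stationary distribution. Since $W$ is invertible, $y$ would have one, say $\pi$. Choose a ball of positive $\pi$-measure. By Kac's formula, the mean integer return time to this ball is finite from $\pi$-almost every point in it.

From any such point, $y(1)$ lies in $\mathcal O$ with $G$ as large as we like, with positive probability: let only $G$ and $P$ fire. After that, the claim succeeds $j$ times in a row, or the process never returns, with probability at least $2^{-j}$. The $j$th cycle lasts at least $4^{j-1}L/z$, and the ball is avoided throughout. The mean return time is therefore infinite, a contradiction. ∎

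## Appendix D: Proof of Theorem 2

Take one sector circuit for each interval, with no connections between them. The whole network is stable if every circuit is stable, and unstable if any circuit is unstable. So it suffices to treat one circuit.

### 1. The linear model

Use the coordinates $D,H,A,S,E,G$ in $\dot x=Wx$. Then $\dot D=-JD$ and $\dot H=D-JH$, which give the eigenvalue $-J$ twice. Since $\dot E=\lambda E-H-2G$, the remaining characteristic polynomial is

$$(s-\lambda)(s-u)(s-\sigma)\Big[s+K+\frac{2p}{s-\lambda}+\frac q{s-\sigma}-\frac r{s-u}\Big].$$

By Eq. (3) and partial fractions, this equals $(s+\beta)^4$. This proves (c).

### 2. Stability

For $z>u$, apply Lemmas 2 and 4(a). For $z<\ell$, choose $0<\delta\le\min(1/8,z)$ with

$$(\tfrac12+\delta)(u-z+\delta)<\sigma-z-\delta. \tag{D1}$$

Work on the event of Lemma 1 and suppose that $\zeta>\lceil\Lambda L\rceil$, where $\Lambda$ is large. Then

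$$|y(t)|\le CRe^{(u-z+\delta)t}. \tag{D2}$$

The mean value theorem gives, for some $\theta(t)\in(0,1)$,

$$dD=-(z+J\theta)D\,dt+O(1)\,dt+dM_A-dM_B. \tag{D3}$$

Also $\phi(V_H)\le C+|D|$. Variation of constants, Lemma 1(c) and Eq. (2) yield

$$|D|+H\le(2+t)Re^{-zt}+C|y(t)|^{1/2+\delta}. \tag{D4}$$

The first term is negligible after $t_1=2L/z$, so (B1) and (B2) apply. As before, $t_2,t_3,t_4$ denote deterministic multiples of $L$, chosen independently of $\Lambda$.

Suppose that $y$ avoids $\mathcal T$ on $[t_1,t_4]$. Then $G\le1$ from some time $t_2$ on. By Lemma 3(a), with high probability $S(t)\ge e^{(\sigma-z-\delta)(t-t_2)}$ for $t_2+L\le t\le t_4$.

Equations (D1), (D2) and (D4) now give $(\lambda-\sigma)S\ge H$ from some time $t_3$ on. Hence $V_F\ge v_F-1+\lambda F$. With high probability, $F(t)\ge e^{2u(t-t_3)}$ for $t_3+L\le t\le t_4$. For a suitable $t_4$, this contradicts (D2).

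So by (B2) there is $t_*\le t_4+T_0$ at which $G-2uA\ge cR_*$, where $R_*=|y(t_*)|\le R^C$. Put $\Delta=z^{-1}\log(R_*/R^{1/4})=O(L)$.

While $A$ has not fired, Eq. (2) gives $V_A\le v_A-cR^{1/4}$ on $[t_*,t_*+\Delta]$. By Lemma 1(d), it does not fire in this interval. Lemmas 4(a) and 1(b), with $\eta$ small, then give

$$|y(t_*+\Delta)|\le C_\eta e^{\eta\Delta}R^{1/4}\le R^{1/3}.$$

This contradicts $\zeta>\lceil\Lambda L\rceil$. Hence $\zeta\le\lceil\Lambda L\rceil$ with high probability, and Lemma 2 proves (b).

### 3. Instability

Let $\ell<z<u$ and $\gamma=u-z$. Start from any traces, and mute $F$ and $G$. The statements below hold almost surely, and their constants may be random.

We use two standard facts about locally square-integrable martingales. Such a martingale is $o(t)$ where its predictable quadratic variation is $O(t)$, and it converges where that variation stays finite.

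By Lemma 3(a), $1+A$ is bounded above and below by multiples of $e^{\gamma t}$. Put $U=e^{-\gamma t/2}D$. By (D3),

$$dU=[-\kappa(t)U+o(1)]\,dt+d\tilde M,\qquad z\le\kappa\le z+J+\gamma/2.$$

The jumps of $\tilde M$ are bounded. Moreover $c\le d\langle\tilde M\rangle/dt\le C$, because $\phi(V_A)$ is comparable to $1+A$ and $\phi(V_B)\le C(1+A)$. Thus $\tilde M=o(t)$. Variation of constants and integration by parts give $U=o(t)$.

*The input to $H$ is often positive.* Apply Itô's formula to $f(x)=2x+\sqrt{1+x^2}$, which has $1<f'<3$ and $f''=(1+x^2)^{-3/2}$. The martingale part of $f(U)$ is $o(t)$. Since the jumps are bounded, its drift is at least

$$z(-U)_+-CU_++c(1+U^2)^{-3/2}-o(1)\ \ge\ c'-C'U_+-o(1).$$

As $f(U)=o(t)$, it follows that for every $\delta\in(0,1)$ and all large $t$,

$$\int_{(1-\delta)t}^tU_+\,ds\ge c\,\delta t. \tag{D5}$$

*The trace $H$ grows.* Put $\tilde H=e^{-\gamma t/2}H$. Since $\phi(V_H)\ge D_+-JH-|v_H|$, the drift of $\tilde H$ is at least $U_+-C\tilde H-Ce^{-\gamma t/2}$. Its martingale part converges, because its quadratic variation grows at rate $O(e^{-\gamma t}(1+|D|))$.

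Integrating and using (D5) gives

$$\tilde H(t)+C\int_{(1-\delta)t}^t\tilde H\,ds\ge c\,\delta t-O(1).$$

So $\tilde H$ exceeds a positive constant somewhere in $[(1-\delta)t,t]$. Since $\delta$ is arbitrary, Eq. (2) yields $H(t)\ge e^{\gamma t/2-o(t)}$.

*With positive probability, $F$ and $G$ never fire.* We have $d\,\mathbb ES/dt\le(\sigma-z)\mathbb ES+C$. The Borel–Cantelli lemma and Eq. (2) give $S(t)\le e^{(\sigma-z)_+t+o(t)}$. Since $\ell<z<u$, we have $(\sigma-z)_+<\gamma/2$, so $H$ outgrows $S$ exponentially. Also $B=A-D\ge A/2$ eventually.

Both $V_F$ and $V_G$ therefore tend to $-\infty$ exponentially fast, and

$$\int_0^\infty\Big[\frac{\phi(V_F)}{h_F}+\frac{\phi(V_G)}{h_G}\Big]dt<\infty.$$

With positive probability, the true network agrees with the muted one forever, and then $V_A\to+\infty$. A stationary process cannot do this with positive probability, which proves (a). ∎
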